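# A Short Proof of the Generalisation Bound for the MMD Posterior Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The MMD posterior bootstrap is a method for Bayesian inference with simulators that may be misspecified. Its main guarantee is a generalisation bound of Dellaporta, Knoblauch, Damoulas and Briol (2022), whose proof compares a posterior draw with the empirical measure and then tracks the correlations between Dirichlet weights. We show that this calculation can be avoided. When the draw is centred at the data-generating distribution, its error is a sum of orthogonal terms, and the bound follows from Pythagoras' theorem and the second moment of a Beta variable. The proof takes a few lines, needs no further assumptions, and gives a smaller bound for every sample size and every prior. Its leading constant, $2\sqrt2$ in place of $2+2\sqrt2$, is optimal.

## 1 INTRODUCTION

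A simulator rarely contains the distribution that produced the data, so inference for simulators needs guarantees that survive misspecification. Dellaporta et al. (2022), henceforth DKDB, obtained such guarantees by combining Bayesian nonparametric learning (Lyddon et al., 2018; Fong et al., 2019) with estimators based on the maximum mean discrepancy (MMD; Gretton et al., 2012; Briol et al., 2019). Their main result, Theorem 3, says that the expected error of a posterior sample exceeds that of the best model by $O(n^{-1/2})$, with explicit constants. Their consistency and robustness results follow from it. We refer throughout to the corrected arXiv version of that paper.

The original proof uses the empirical measure as an intermediate point. One lemma bounds its distance to the truth, following Chérief-Abdellatif and Alquier (2022). A second and much longer lemma bounds its distance to a posterior draw. Later work keeps this route. Dellaporta, O'Hara and Damoulas (2025, Lemma A.3) invoke the same two lemmas, and Fazeli-Asl et al. (2023, Lemma 4) adapt the stick-breaking version of the argument to another approximation of the posterior. We know of no earlier proof that avoids the intermediate point.

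This paper gives one. Both lemmas are replaced by a single use of the fact that variances of orthogonal terms add. That tool is classical and has been used close by. Chérief-Abdellatif and Alquier (2022, Lemma 7.1) apply it with equal weights. DKDB (Lemma 7) apply it with stick-breaking weights, conditionally on the data and around the posterior centring measure. Schötz (2026) extends it to weighted means in Hadamard spaces, with applications to Dirichlet processes. Our contribution is to apply it to the data and the bootstrap randomness together, around the true distribution, and to show that this gives the whole theorem with better constants.

Section 2 describes the setting, Section 3 explains the idea, and Section 4 states the results. The complete proof of the main theorem is in Appendix B.2, and uses only the elementary facts in Appendix B.1.

## 2 BACKGROUND

We observe $n\ge1$ points $x_{1:n}$ from a distribution $\mathbb P^*$ on a space $\mathcal X$. The model $\{\mathbb P_\theta:\theta\in\Theta\}$ is any family of distributions on $\mathcal X$, and need not contain $\mathbb P^*$.

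### 2.1 Bayesian Nonparametric Learning

Give the unknown distribution a Dirichlet process prior $\mathrm{DP}(\alpha,\mathbb F)$. With $\mathbb P_n=\frac1n\sum_i\delta_{x_i}$, the posterior is
$$\nu=\mathrm{DP}\Big(\alpha+n,\ \tfrac{\alpha}{\alpha+n}\mathbb F+\tfrac{n}{\alpha+n}\mathbb P_n\Big).$$
The posterior bootstrap samples from a finite approximation $\hat\nu$. For a truncation level $T\ge1$, it draws
$$\tilde x_{1:T}\overset{iid}{\sim}\mathbb F,\qquad (w_{1:n},\tilde w_{1:T})\sim\mathrm{Dir}\big(1,\dots,1,\tfrac\alpha T,\dots,\tfrac\alpha T\big),$$
independently of each other and of the data, and sets
$$\mathbb P=\sum_{i=1}^n w_i\delta_{x_i}+\sum_{j=1}^T\tilde w_j\delta_{\tilde x_j}.\tag{1}$$
Then $\hat\nu$ is the law of $\mathbb P$ given the data. We allow $\alpha=0$, in which case every $\tilde w_j$ is zero and (1) is the Bayesian bootstrap of Rubin (1981).

### 2.2 Minimum Distance Estimation with the MMD

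Let $k$ be a measurable positive definite kernel on $\mathcal X$. Write $\mathcal H_k$ for its reproducing kernel Hilbert space and $\|\cdot\|$ for the norm. The MMD is the pseudometric
$$\mathrm{MMD}(\mathbb Q,\mathbb Q')=\sup_{\|f\|\le1}\Big|\int f\,d\mathbb Q-\int f\,d\mathbb Q'\Big|.$$
The MMD posterior bootstrap maps each draw (1) to a parameter
$$\theta^*(\mathbb P)\in\arg\min_{\theta\in\Theta}\mathrm{MMD}(\mathbb P,\mathbb P_\theta).$$
As in DKDB, this definition presupposes a measurable choice of minimiser.

## 3 METHODOLOGY

The quantity to control is $\mathrm{MMD}(\mathbb P,\mathbb P^*)$. Passing through $\mathbb P_n$ produces the quadratic form
$$\sum_{i,j}\big(w_i-\tfrac1n\big)\big(w_j-\tfrac1n\big)k(x_i,x_j).$$
Its off-diagonal terms do not vanish in expectation, and their coefficients change sign as $\alpha$ varies. A second quadratic form arises from the prior atoms. Bounding the two requires first, second and mixed Dirichlet moments, and this is the work done in Lemma 11 of DKDB.

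We centre the atoms instead of the weights. Each observation then contributes a vector of mean zero, independent of the weights and of every other atom. All cross terms involving an observation disappear, however the weights are correlated. The prior atoms are kept together as one remainder, for which only their total weight matters. Thus $\mathbb P_n$ never appears, no mixed moment is computed, and $T$ plays no part.

## 4 THEORY

We work under the two assumptions of DKDB.

**Standing Assumption 1.** The kernel satisfies $|k|\le1$ on $\mathcal X\times\mathcal X$.

**Standing Assumption 2.** The observations $x_{1:n}$ are independent with common law $\mathbb P^*$.

Below, $\mathbb E$ is the expectation over both the data and $\mathbb P\sim\hat\nu$, and
$$C=\inf_{\theta\in\Theta}\mathrm{MMD}(\mathbb P^*,\mathbb P_\theta),\qquad r_n=\sqrt{\frac{2n+4\alpha(\alpha+1)}{(\alpha+n)(\alpha+n+1)}}.$$

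### 4.1 Generalisation Error

**Theorem 3.** *For all $n,T\ge1$, $\alpha\ge0$ and $\mathbb F$,*
$$\mathbb E\big[\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})\big]\le C+2r_n,\tag{2}$$
*and*
$$2r_n\le\frac2{\sqrt n}+2\sqrt{\frac{2(n-1)+\alpha(\alpha+1)}{(\alpha+n)(\alpha+n+1)}}+2\sqrt{\frac{\alpha(\alpha+1)}{(\alpha+n)(\alpha+n+1)}}.\tag{3}$$

Substituting (3) into (2) gives exactly Theorem 3 of DKDB. For $\alpha=0$, the value used in their main experiments, (2) bounds the excess error by $2\sqrt{2/(n+1)}$.

For fixed $\alpha$, the left and right sides of (3) are asymptotic to $2\sqrt2/\sqrt n$ and $(2+2\sqrt2)/\sqrt n$ respectively. The smaller constant cannot be lowered under the standing assumptions.

**Proposition 4.** *Fix $\alpha\ge0$, $T\ge1$ and $0<c<2\sqrt2$. For every sufficiently large $n$ there are $\mathcal X$, $k$, $\mathbb P^*$, $\mathbb F$ and a model containing $\mathbb P^*$ such that the standing assumptions hold and $\mathbb E[\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})]\ge c/\sqrt n$.*

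DKDB treat the exact posterior separately, in their Theorem 9, using two further lemmas. Our proof covers that case too.

**Corollary 5.** *Inequality (2) also holds when $\mathbb P\sim\nu$. Moreover,*
$$2r_n\le\frac2{\sqrt n}+\frac2{\sqrt{\alpha+n+2}}+\frac{4\alpha}{\alpha+n}.$$

### 4.2 Posterior Consistency

The consistency result of DKDB (Theorem 4) follows from (2).

**Corollary 6.** *Fix $\alpha$ and let $M_n\to\infty$. Then, in mean over the data and hence in probability,*
$$\hat\nu\Big(\mathbb P:\ \mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})>C+\frac{M_n}{\sqrt n}\Big)\longrightarrow0.$$

### 4.3 Robustness to Outliers

Their contamination bound (Corollary 5 of DKDB) also follows, with the smaller remainder.

**Corollary 7.** *If $\mathbb P^*=(1-\epsilon)\tilde{\mathbb P}+\epsilon\mathbb Q$ for distributions $\tilde{\mathbb P},\mathbb Q$ and $\epsilon\in[0,1]$, then*
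$$\mathbb E\big[\mathrm{MMD}(\tilde{\mathbb P},\mathbb P_{\theta^*(\mathbb P)})\big]\le\inf_{\theta\in\Theta}\mathrm{MMD}(\tilde{\mathbb P},\mathbb P_\theta)+4\epsilon+2r_n.$$

## 5 CONCLUSION

The generalisation bound for the MMD posterior bootstrap reduces to one second-moment calculation. In the numerator of $r_n^2$, the term $2n$ comes from the observations and the term $4\alpha(\alpha+1)$ from the total weight of the prior. The Dirichlet law enters only through these two numbers, so the argument adapts to any random probability weights drawn independently of the data. Weights that depend on the data would break the orthogonality and need a different argument.

---

# Supplementary Material

## A NOTATION

| Symbol | Meaning |
|---|---|
| $a$ | $\alpha(\alpha+1)$ |
| $D$ | $(\alpha+n)(\alpha+n+1)$, so that $r_n^2=(2n+4a)/D$ |
| $S$ | $\sum_j\tilde w_j$, the total weight of the prior atoms |
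| $\mu_{\mathbb Q}$ | the kernel mean embedding of $\mathbb Q$, defined in B.1 |
| $\xi(x)$ | the centred feature $k(x,\cdot)-\mu_{\mathbb P^*}$ |

## B PROOFS

### B.1 Kernel Mean Embeddings and Beta Moments

Every $f\in\mathcal H_k$ satisfies $|f(x)|=|\langle f,k(x,\cdot)\rangle|\le\|f\|$. So for any distribution $\mathbb Q$, the functional $f\mapsto\int f\,d\mathbb Q$ is represented by a vector $\mu_{\mathbb Q}\in\mathcal H_k$ of norm at most 1. This vector is affine in $\mathbb Q$, with $\mu_{\delta_x}=k(x,\cdot)$ and $\mathrm{MMD}(\mathbb Q,\mathbb Q')=\|\mu_{\mathbb Q}-\mu_{\mathbb Q'}\|$. Hence, for $x\in\mathcal X$, $X\sim\mathbb P^*$ and fixed $f\in\mathcal H_k$,
$$\|\xi(x)\|\le2,\qquad\mathbb E\langle\xi(X),f\rangle=0,\qquad\mathbb E\|\xi(X)\|^2=\mathbb E[k(X,X)]-\|\mu_{\mathbb P^*}\|^2\le1.\tag{4}$$

A sum of weights in (1) whose Dirichlet parameters total $b$ has law $\mathrm{Beta}(b,\alpha+n-b)$, and so has second moment $b(b+1)/D$. The formula also holds in the constant cases $b=0$ and $b=\alpha+n$. Taking $b=1$ and $b=\alpha$ gives
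$$\mathbb E[w_i^2]=2/D,\qquad\mathbb E[S^2]=a/D.\tag{5}$$

### B.2 Theorem 3

*Proof.* Since the weights sum to one,
$$\mu_{\mathbb P}-\mu_{\mathbb P^*}=\sum_{i=1}^nw_i\,\xi(x_i)+R,\qquad\text{where }R=\sum_{j=1}^T\tilde w_j\,\xi(\tilde x_j)\ \text{ and }\ \|R\|\le2S.$$
Expand the squared norm of this sum of $n+1$ terms. Each cross term has the form $w_i\langle\xi(x_i),f\rangle$, where $f$ is either $R$ or $w_l\xi(x_l)$ with $l\ne i$. The pair $(w_i,f)$ is independent of $x_i$, so integrating over $x_i$ first gives zero by (4). Therefore, by (4) and (5),
$$\mathbb E\big[\mathrm{MMD}^2(\mathbb P,\mathbb P^*)\big]=\sum_{i=1}^n\mathbb E[w_i^2]\,\mathbb E\|\xi(x_i)\|^2+\mathbb E\|R\|^2\le\frac{2n+4a}{D}=r_n^2.\tag{6}$$

Next we use the standard minimum distance argument, as DKDB do. For any $\theta$, the triangle inequality and the definition of $\theta^*(\mathbb P)$ give
$$\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})\le\mathrm{MMD}(\mathbb P^*,\mathbb P)+\mathrm{MMD}(\mathbb P,\mathbb P_\theta)\le\mathrm{MMD}(\mathbb P^*,\mathbb P_\theta)+2\,\mathrm{MMD}(\mathbb P,\mathbb P^*).$$
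Take the infimum over $\theta$ and then the expectation. Jensen's inequality and (6) give (2).

Finally, write the right side of (3) as $2(u+v+s)$, where $u=1/\sqrt n$, $v=\sqrt{(2n-2+a)/D}$ and $s=\sqrt{a/D}$. Since $v\ge s$ and $D\ge2n$,
$$(u+v+s)^2\ge u^2+v^2+3s^2\ge\frac{2+(2n-2+a)+3a}{D}=r_n^2.\qquad\blacksquare$$

The main theorem is now proved. The remaining subsections concern the additional statements in Section 4.

### B.3 Proposition 4

*Proof.* Let $n\ge8$. Take $\mathcal X$ to be the closed unit ball of $\mathbb R^d$ with $d=n^3$, and $k(x,y)=x^\top y$. The MMD is then the Euclidean distance between means. Let $\mathbb P^*$ be uniform on the signed basis vectors $\pm e_1,\dots,\pm e_d$, and let $\mathbb F=\delta_0$. Fix $c'\in(c,2\sqrt2)$ and put $\rho=c'/\sqrt n<1$. The model consists of $\mathbb P^*$ and the point masses on the sphere of radius $\rho$ about the origin.

The draw $\mathbb P$ has mean $m=\sum_iw_ix_i$. Its distance to $\mathbb P^*$ is $|m|$, and its distance to the nearest point mass in the model is $\big||m|-\rho\big|$. If $|m|>\rho/2$, the second distance is smaller, so every minimiser is a point mass and has error exactly $\rho$. It suffices to show that this event has probability tending to one.

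By a union bound, the $x_i$ are orthonormal with probability at least $1-\binom n2/d$, which tends to one. In that case $|m|^2=\sum_iw_i^2$. Represent the weights as $w_i=g_i/(g_0+g_1+\dots+g_n)$, where $g_0\sim\mathrm{Gamma}(\alpha,1)$ and $g_{1:n}$ are standard exponential, all independent, with $g_0=0$ if $\alpha=0$. The law of large numbers gives $n\sum_iw_i^2\to2$ in probability. Since $n(\rho/2)^2=c'^2/4<2$, the claim follows. $\blacksquare$

### B.4 Corollary 5

*Proof.* We use a standard representation of the Dirichlet process posterior (see Ghosal and van der Vaart, 2017, Chapter 4). If $(w_{1:n},S)\sim\mathrm{Dir}(1,\dots,1,\alpha)$ and $\mathbb G\sim\mathrm{DP}(\alpha,\mathbb F)$ are independent of each other and of the data, then $\sum_iw_i\delta_{x_i}+S\,\mathbb G$ has conditional law $\nu$. The last term is absent when $\alpha=0$. The proof of (2) applies unchanged with $R=S(\mu_{\mathbb G}-\mu_{\mathbb P^*})$.

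For the second claim, put $N=\alpha+n$. Then
$$r_n^2=\frac{2n+4\alpha}{N(N+1)}+\frac{4\alpha^2}{N(N+1)}\le\frac4{N+1}+\frac{4\alpha^2}{N^2}.$$
Taking square roots and using the convexity of $t\mapsto t^{-1/2}$,
$$r_n\le\frac2{\sqrt{N+1}}+\frac{2\alpha}N\le\frac1{\sqrt N}+\frac1{\sqrt{N+2}}+\frac{2\alpha}N.$$
The claim follows because $N\ge n$. $\blacksquare$

### B.5 Corollaries 6 and 7

Both deductions are those of DKDB, who adapt arguments of Chérief-Abdellatif and Alquier (2020, 2022).

*Proof of Corollary 6.* The variable $\mathrm{MMD}(\mathbb P^*,\mathbb P_{\theta^*(\mathbb P)})-C$ is nonnegative. By Markov's inequality and (2), the posterior probability in the statement has expectation at most $2\sqrt n\,r_n/M_n$. This tends to zero because $nr_n^2\to2$. $\blacksquare$

*Proof of Corollary 7.* We have $\mathrm{MMD}(\mathbb P^*,\tilde{\mathbb P})=\epsilon\|\mu_{\mathbb Q}-\mu_{\tilde{\mathbb P}}\|\le2\epsilon$. So replacing $\mathbb P^*$ by $\tilde{\mathbb P}$ inside the MMD changes each side of (2) by at most $2\epsilon$. $\blacksquare$
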